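# POISSON BRACKETS, CONSERVATION LAWS AND COMMUTING VALUE OPERATORS FOR LIPSCHITZ CONVEX HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient versions of Hamilton's equations are well established as necessary conditions for optimality. Here the classical link between Poisson brackets, conservation laws and commuting evolutions is carried into that setting. The Hamiltonians $H$ and $G$ are autonomous, convex in the momentum, Lipschitz continuous for bounded momenta, and subject to a standard growth condition. Their Lax-Oleinik operators are shown to commute if and only if every optimal arc for $H$, with Lipschitz endpoint costs, has a costate in Clarke's sense along which $G$ is constant. Conservation is therefore a symmetric relation. Vanishing of the Poisson bracket almost everywhere is necessary. It is sufficient when $H$ is subdifferentially regular, as for smooth control systems, when one of the Hamiltonians is differentiable in the momentum, or when both are concave in the state. The costate can then be chosen to satisfy the partially convexified Hamiltonian and Euler-Lagrange inclusions. In general it is not sufficient: there are counterexamples in every dimension $n\ge 2$.

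**Key words.** Hamiltonian inclusions, Euler-Lagrange inclusions, Poisson brackets, Noether's theorem, multi-time Hamilton-Jacobi equations, nonsmooth analysis.

**AMS subject classifications.** 49K21, 49J52, 49L25, 70H33

## 1. Introduction.

Consider the problem of minimizing

$$\varphi(x(0))+\int_0^T L(x(t),\dot x(t))\,dt+\psi(x(T)) \tag{1.1}$$

over the absolutely continuous arcs $x:[0,T]\to\mathbb R^n$. The endpoint costs $\varphi$ and $\psi$ are Lipschitz continuous on $\mathbb R^n$. The Lagrangian, which may take the value $\infty$, comes from a Hamiltonian $H(x,p)$ that is convex in $p$:

$$L(x,v)=\sup_p\{\langle p,v\rangle-H(x,p)\}. \tag{1.2}$$

Write $\partial$ for the set of limiting subgradients and $\bar\partial=\operatorname{con}\partial$ for Clarke's set. Clarke's necessary condition [1] attaches to an optimal arc $x(\cdot)$ an arc $p(\cdot)$ with

$$(-\dot p(t),\dot x(t))\in\bar\partial H(x(t),p(t))\quad\text{a.e. }t. \tag{1.3}$$

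We call $p(\cdot)$ a *costate* if it satisfies (1.3) and

$$p(0)\in\partial\varphi(x(0)),\qquad -p(T)\in\partial\psi(x(T)). \tag{1.4}$$

Rockafellar [2] introduced the tighter inclusion

$$\dot p(t)\in\operatorname{con}\{w\mid(-w,\dot x(t))\in\partial H(x(t),p(t))\}\quad\text{a.e. }t. \tag{1.5}$$

He proved, in particular for locally Lipschitz $H$, that it is equivalent to the Euler-Lagrange inclusion

$$\dot p(t)\in\operatorname{con}\{w\mid(w,p(t))\in\partial L(x(t),\dot x(t))\}\quad\text{a.e. }t. \tag{1.6}$$

A costate satisfying these will be called *sharp*. Sharp costates exist in great generality [3], [4].

In classical mechanics a chief reason for passing from $L$ to $H$ is to gain the Poisson bracket

$$\{G,H\}=\langle\nabla_xG,\nabla_pH\rangle-\langle\nabla_pG,\nabla_xH\rangle. \tag{1.7}$$

Its vanishing means that $G$ is conserved by the flow of $H$, that $H$ is conserved by the flow of $G$, and that the two flows commute. This is the Hamiltonian form of Noether's theorem. Versions in optimal control include Clarke's theorem on the constancy of $H$ itself [5] and Sussmann's on symmetries of control systems [6].

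For Lipschitz Hamiltonians the bracket still exists almost everywhere. An optimal arc may, however, spend all its time in the exceptional set, as singular arcs do. There is also no flow. Its place is taken by the *value operator*, or Lax-Oleinik operator,

$$S^H_t\varphi(b)=\inf\Big\{\varphi(x(0))+\int_0^tL(x,\dot x)\,d\tau\ \Big|\ x(t)=b\Big\}. \tag{1.8}$$

The operators $S^H_t$ and $S^G_s$ commute precisely when the multi-time system

$$u_t+H(x,\nabla_xu)=0,\qquad u_s+G(x,\nabla_xu)=0,\qquad u(0,0,\cdot)=\varphi \tag{1.9}$$

has a viscosity solution for every Lipschitz $\varphi$.

Lions and Rochet [7] solved (1.9) for Hamiltonians independent of $x$. Barles and Tourin [8] solved it for convex $C^1$ Hamiltonians with zero bracket, under a coercivity assumption. Motta and Rampazzo [9] treated Lipschitz Hamiltonians of control systems under a sufficient Lie bracket condition, imposed on all pairs of constant controls. Cardin and Viterbo [10] assumed the existence of smooth approximations with uniformly small brackets. Davini and Zavidovique [11] took commutation of the operators as a definition and studied its consequences.

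Two questions remain. What does commutation say about optimal arcs and their costates? And is it equivalent to the vanishing of (1.7) almost everywhere? The analogous equivalence for Lipschitz vector fields is a theorem of Rampazzo and Sussmann [12]. We answer both questions.

Call $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ *admissible* if it is convex in $p$, is Lipschitz continuous on $\mathbb R^n\times\{|p|\le R\}$ for every $R$, and satisfies at least one of the conditions

$$|H(x,p)-H(y,p)|\le\kappa(1+|p|)|x-y|\quad\text{for some constant }\kappa, \tag{1.10}$$

$$H(\cdot,0)\text{ is bounded},\qquad \inf_xH(x,p)/|p|\to\infty\ \text{ as }|p|\to\infty. \tag{1.11}$$

The first is customary in optimal control and the second in the calculus of variations. Throughout, $I$ is a nonempty closed interval, possibly unbounded. The case $I=\{0\}$ concerns conserved quantities, and a half-line concerns monotone ones.

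**Theorem 1.1.** *For admissible $H$ and $G$ the following properties are equivalent.*

(a) *For all Lipschitz $\varphi$ and all $s,t>0$, the function $S^H_tS^G_s\varphi-S^G_sS^H_t\varphi$ takes its values in $stI$.*

(b) *Every optimal arc of every problem* (1.1) *for $H$ has a costate with $\frac d{dt}G(x(t),p(t))\in I$ a.e.*

(c) *Every optimal arc of every problem* (1.1) *for $G$ has a costate with $-\frac d{dt}H(x(t),p(t))\in I$ a.e.*

The choice $G=H$ recovers the constancy of the Hamiltonian.

For the next statement, recall that $H$ is *regular* at $z=(x,p)$ if its directional derivative $H'(z;\cdot)$ exists and is the support function of $\bar\partial H(z)$.

**Theorem 1.2.** *For admissible $H$ and $G$, the properties in Theorem* 1.1 *imply*

$$\{G,H\}\in I\quad\text{almost everywhere.} \tag{1.12}$$

*Conversely,* (1.12) *implies those properties, with a sharp costate in* (b), *under either of the following assumptions.*

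(i) *At each point, $H$ is regular, or $H$ is differentiable in $p$, or $G$ is differentiable in $p$.*

(ii) *Both $H$ and $G$ are concave in $x$.*

*If* (1.12) *holds and either $H$ is everywhere regular or* (ii) *holds, then $\frac d{dt}G\in I$ a.e. along every solution of* (1.3).

This settles the commutation problem for smooth control systems. Let

$$H(x,p)=\max_{u\in U}\{\langle p,f(x,u)\rangle-l(x,u)\},$$

with $U$ compact and $f,l,\nabla_xf,\nabla_xl$ bounded and continuous. Then $H$ is admissible and regular. Its value operator thus commutes with that of an arbitrary admissible $G$ if and only if the bracket vanishes almost everywhere. In that event $G$ is constant along all normal Pontryagin extremals, including singular and chattering ones. If $G$ arises in the same way from data $(g,m)$, the criterion reads

$$\langle p,(\nabla_xg)f-(\nabla_xf)g\rangle=\langle\nabla_xm,f\rangle-\langle\nabla_xl,g\rangle.$$

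It has to hold only for the *maximizing* controls, at almost every $(x,p)$.

Some assumption like (i) or (ii) is indispensable.

**Theorem 1.3.** *For each $n\ge2$ there are admissible $H$ and $G$ with $\{G,H\}=0$ almost everywhere whose value operators do not commute. They can be chosen piecewise affine, or alternatively so that each satisfies both* (1.10) *and* (1.11). *In either case some optimal arc for $H$ has a unique costate, which is sharp and along which $G$ is not constant.*

We do not prove that the costate in Theorem 1.1(b) can always be taken sharp. Beyond the cases in Theorem 1.2, this is true when $H$ is strictly convex in $p$, since an arc then has only one costate.

Several tools are borrowed. Sharpness rests on the proximal regularization of $H$ used in [2], together with a penalty on velocities as in Mordukhovich [13]. Mollification at unequal scales in $x$ and $p$ is familiar from kinetic equations [14]. The use of subgradients alone to test a convex Hamilton-Jacobi equation is due to Barron and Jensen [15]. Our examples come from a branched double covering of the plane. Bianchini and Talamini [16] use a double covering to produce noncommuting Sobolev vector fields with zero Lie bracket.

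## 2. Value operators and truncation.

Put $\omega(y)=\min\{|y|^2,|y|\}$. If $f$ is Lipschitz on $\mathbb R^n$ and $p$ is a proximal subgradient of $f$ at $b$, then for large $\rho$

$$f(x)\ge f(b)+\langle p,x-b\rangle-\rho\,\omega(x-b)\quad\text{for all }x. \tag{2.1}$$

By convexity in $p$, inclusion (1.3) entails $\dot x\in\partial_pH(x,p)$.

We first list the standard facts to be used. Let $K(t,x,p)$ be measurable in $t$, convex in $p$, and $\Lambda$-Lipschitz in each of $x$ and $p$, with $K(\cdot,0,0)$ bounded. Its Lagrangian $K^*$ is $\Lambda$-Lipschitz in $x$ and is infinite for $|v|>\Lambda$.

**(F1)** The action $\int K^*dt$ is lower semicontinuous under uniform convergence of arcs.

**(F2)** Every minimizer of the action plus locally Lipschitz endpoint costs has a costate. See [1, Thm. 4.2.2], and [3] for the limiting form of (1.4).

**(F3)** If $K$ is autonomous and $\varphi$ is $r$-Lipschitz, then $u(t,x)=S^K_t\varphi(x)$ is locally Lipschitz, is $(r+\Lambda t)$-Lipschitz in $x$, and is a viscosity solution of $u_t+K(x,\nabla_xu)=0$.

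**(F4)** For this equation, a locally Lipschitz function that is a subsolution almost everywhere is a viscosity subsolution. If $u_1$ is a subsolution and $u_2$ a supersolution on the cone $|x-b|\le\Lambda(T-t)$, $0\le t\le T$, both locally Lipschitz, then $(u_1-u_2)(T,b)$ is at most the maximum of $u_1-u_2$ on the base of the cone. For (F3) and (F4) see [17, Chs. II, III].

**(F5)** Suppose equi-Lipschitz arcs $z^\nu$ converge uniformly to $z$, and $\operatorname{dist}(\dot z^\nu(t),C(t))\to0$ a.e., with $C(t)$ closed and convex. Then $\dot z(t)\in C(t)$ a.e., by Mazur's lemma. In particular, uniform limits of solutions of (1.3) are solutions.

To apply these facts to an admissible $H$, let $\Lambda$ be a Lipschitz constant on $\{|p|\le R\}$ and define the *truncation*

$$\widehat H(x,p)=\min_{|q|\le R}\{H(x,q)+\Lambda|p-q|\}.$$

It is convex in $p$, is $\Lambda$-Lipschitz in each variable, and equals $H$ for $|p|\le R$.

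**Proposition 2.1.** *Let $H$ be admissible and $r,T>0$. There is a number $R_0$ such that the following hold for every $R>R_0$, every $r$-Lipschitz $\varphi$ and every $t\le T$.*

(a) *The functions $S^H_t\varphi$ and $S^{\widehat H}_t\varphi$ coincide and are $R_0$-Lipschitz. The infima defining them are attained, and by the same arcs.*

(b) *If $x(\cdot)$ is such an arc, $(x,p)$ solves* (1.3) *for $H$ or for $\widehat H$, and $|p(0)|\le r$, then $|p|\le R_0$ throughout.*

*Proof.* Let $u(t,x)=S^{\widehat H}_t\varphi(x)$. We first bound $|\nabla_xu|$ by a number $R_1$ independent of large $R$.

If $H$ satisfies (1.10), so does $\widehat H$, with the same $\kappa$. Solutions of (1.3) then obey $|\dot p|\le\kappa(1+|p|)$, and hence $|p|\le R_1:=(1+r)e^{\kappa T}$ when $|p(0)|\le r$. This gives (b). By (2.1) and (F2), every proximal subgradient of $u(t,\cdot)$ is the terminal value of a costate, so $|\nabla_xu|\le R_1$.

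Under (1.11), let $c$ bound $|H|$ on $\{|p|\le r\}$. Comparison gives $|u(t,\cdot)-\varphi|\le ct$, and the semigroup property gives $|u_t|\le c$. Thus $\widehat H(x,\nabla_xu)\le c$ a.e. Choose $R_1>r$ with $H>c$ on $\{|p|=R_1\}$. For $R>R_1$, convexity yields $|\nabla_xu|\le R_1$.

Now let $R>R_1$ and set

$$L_1(x,v)=\max_{|p|\le R_1}\{\langle p,v\rangle-H(x,p)\}.$$

This minorizes both $L$ and the Lagrangian $\widehat L$ of $\widehat H$. Where it equals one of them it equals both, because a local maximum of a concave function is global. By convexity, every $(\sigma,p)\in\bar\partial u$ satisfies $\sigma+H(x,p)\le0$ and $|p|\le R_1$. Hence, along any arc,

$$u(t,x(t))\le\varphi(x(0))+\int_0^tL_1(x,\dot x)\,d\tau.$$

An arc that gives equality with $L$ or $\widehat L$ in place of $L_1$ therefore does so with both. Such arcs exist for $\widehat L$ by (F1). This proves (a).

Along these arcs $\dot x\in\partial_pH(x,q)$ for some $|q|\le R_1$, so $|\dot x|\le\Lambda_1$ with $\Lambda_1$ independent of $R$. Under (1.11), the relation $\dot x\in\partial_pH(x,p)$ gives $H(x,p)\le H(x,0)+\Lambda_1|p|$. This forces $|p|\le R_0$ for some $R_0\ge R_1$. The continuous arc $p(\cdot)$ thus cannot enter the region $R_0<|p|<R$, which proves (b). □

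In any computation involving bounded times and data with bounded Lipschitz constants, we may accordingly replace an admissible Hamiltonian by a truncation. In particular, optimal arcs have costates, and (F4) applies to functions that are uniformly Lipschitz in $x$.

We also need the backward operator. With $L_G$ the Lagrangian of $G$, it is

$$\check S^G_s\varphi(a)=\sup\Big\{\varphi(x(s))-\int_0^sL_G(x,\dot x)\,d\tau\ \Big|\ x(0)=a\Big\}.$$

It equals $-S^{\check G}_s(-\varphi)(a)$ for the admissible Hamiltonian $\check G(x,p)=G(x,-p)$, so it preserves Lipschitz continuity. Directly from the definitions,

$$\check S^G_s\chi\le\varphi\iff\chi\le S^G_s\varphi. \tag{2.2}$$

**Proposition 2.2.** *Let $G$ be admissible and $\varphi$ Lipschitz.*

(a) *Every proximal subgradient $(\sigma,p)$ of $(s,x)\mapsto S^G_s\varphi(x)$ at a point with $s>0$ satisfies $\sigma+G(x,p)=0$.*

(b) *If $\varphi$ is $C^1$ near $a$ and $\gamma=G(a,\nabla\varphi(a))$, then*

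$$S^G_s\varphi(a)=\varphi(a)-s\gamma+o(s),\qquad \check S^G_s\varphi(a)=\varphi(a)+s\gamma+o(s).$$

*Proof.* In (a), the inequality $\ge$ is the supersolution property. The inequality $\le$ holds for gradients, and by convexity for all Clarke subgradients. For (b), apply (F4) near $a$ with the functions $\varphi(x)-s(\gamma\pm\varepsilon)$, and do the same for $\check G$ and $-\varphi$. □

## 3. Regularization and the pointwise bracket.

For locally Lipschitz $f,g$ and a test function $\zeta$, mollification and integration by parts give

$$\int\zeta\,\{f,g\}=-\int f\,\{\zeta,g\}. \tag{3.1}$$

The bracket is therefore weak* continuous under locally uniform convergence of equi-Lipschitz functions.

Given $z^\nu\to z$ and $\lambda^\nu\searrow0$, the functions

$$y\mapsto[H(z^\nu+\lambda^\nu y)-H(z^\nu)]/\lambda^\nu$$

and their counterparts for $G$ converge locally uniformly along a subsequence. We call the limits $H_0,G_0$ *blow-ups*. They are globally Lipschitz. If (1.12) holds near $z$, then

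$$\{G_0,H_0\}\in I\quad\text{a.e. on }\mathbb R^{2n}. \tag{3.2}$$

Below, $C$ denotes constants that depend only on $n$, the Lipschitz constants and a fixed mollifier.

**Lemma 3.1.** *Let $H$ and $G$ be locally Lipschitz, let $z(\cdot)$ solve* (1.3), *and suppose* (1.12) *holds near this arc. Then $\frac d{dt}G(z(t))\in I$ for almost every $t$ such that $H$ is regular at $z(t)$.*

*Proof.* Fix such a $t$ at which (1.3) holds and both $G\circ z$ and $H\circ z$ are differentiable. Put $e=\dot z(t)$, $\xi=(-\dot p(t),\dot x(t))$ and $a=\frac d{dt}G(z(t))$. Take blow-ups with $z^\nu=z(t)$. Then $H_0=H'(z(t);\cdot)$, and $G_0(se)=as$ for all real $s$. With $k=H_0-\langle\xi,\cdot\rangle$, relation (3.2) becomes

$$\langle\nabla G_0,e\rangle+\{G_0,k\}\in I\quad\text{a.e.} \tag{3.3}$$

Regularity makes $k$ sublinear and nonnegative. Differentiability of $H\circ z$ gives $k(e)+k(-e)=0$. Hence $k(\pm e)=0$, and $k$ is invariant under translation along $e$.

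Write $y=y'+y''$ with $y'\perp e$ and $y''\in\mathbb Re$. For $0<\delta<\varepsilon$ let

$$V(y)=k(y')+\varepsilon|y'|+\delta|y''|,$$

and let $\mu$ be the probability measure with density proportional to $\exp(-V)$. Apply (3.1) to $f=\exp(-V)$ and $g=G_0$, with cutoffs $\zeta$ tending to $1$. This gives $\int\{G_0,V\}\,d\mu=0$, and so

$$\Big|\int\{G_0,k\}\,d\mu\Big|\le C\varepsilon. \tag{3.4}$$

If $e\ne0$, write $G_0(y'+se)=as+r(y'+se)$, so that $|r(y)|\le C|y'|$. Integration by parts along $e$ yields

$$\Big|\int\langle\nabla G_0,e\rangle\,d\mu-a\Big|=\Big|\int r\,\langle\nabla V,e\rangle\,d\mu\Big|\le C\delta|e|\int|y'|\,d\mu.$$

If $e=0$, then $a=0$ and the left side vanishes. Since $\mu$ is a product measure, the last integral does not depend on $\delta$. Average (3.3) with respect to $\mu$, let $\delta\searrow0$, and then let $\varepsilon\searrow0$. The result is $a\in I$. □

**Lemma 3.2.** *Let $H$ and $G$ be finite, concave in $x$ and convex in $p$, and assume* (1.12). *Then $\frac d{dt}G(z(t))\in I$ a.e. along every solution of* (1.3).

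*Proof.* Keep the notation leading to (3.3). The directional derivative of a finite saddle function is the sum of its two partial directional derivatives [18, Thm. 35.6]. Thus $k(x,p)=k_2(p)-k_1(x)$ with $k_1,k_2$ sublinear and nonnegative, and $G_0$ is a function of $x$ plus a function of $p$.

Let $\mu$ be the probability measure with density proportional to

$$\exp\big(-k_1(x)-\varepsilon|x|-k_2(p)-\varepsilon|p|\big).$$

Then $|\int\nabla k_i\,d\mu|\le\varepsilon$. Each term of $\{G_0,k\}$ is the inner product of some $\nabla k_i$ with a bounded function of the other variable, so (3.4) holds again.

The mean of $\nabla G_0$ lies in the compact convex set $\partial_xG\times\partial_pG$ at $z(t)$, where $\partial_x$ here denotes supergradients. Letting $\varepsilon\searrow0$, we find $\eta=(\eta_1,\eta_2)$ in this set with $\langle\eta,\dot z(t)\rangle\in I$. Select $\eta(t)$ measurably.

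We finish as in the proof of the constancy of $H$ in [19]. For $h$ of either sign, concavity and convexity give

$$G(z(t+h))-G(z(t))\ge\langle\eta_1(t+h),x(t+h)-x(t)\rangle+\langle\eta_2(t),p(t+h)-p(t)\rangle.$$

Divide by $h$ and pass to the limit in $L^1$ from both sides. This gives $\frac d{dt}G(z)=\langle\eta,\dot z\rangle$ a.e. □

At the remaining points allowed by assumption (i), the costate has to be constructed. Let $H$ and $G$ be convex in $p$ and $\Lambda$-Lipschitz in each variable. The proximal regularization

$$E_\lambda H(x,p)=\min_q\Big\{H(x,q)+\frac1{2\lambda}|p-q|^2\Big\}$$

has the same properties and is the Hamiltonian of $L+\frac\lambda2|v|^2$. Its gradient in $p$ is $\lambda^{-1}$-Lipschitz in $p$.

Let $\varrho_r$ be the rescalings of a smooth, even probability density on $\mathbb R^n$, with $\varrho_r$ supported in the ball of radius $r$. For $M\ge1$ define

$$\varrho_{\lambda,M}(x,p)=\varrho_{\lambda/M^2}(x)\,\varrho_{\lambda/M}(p),\qquad G_{\lambda,M}=\varrho_{\lambda,M}*G,$$

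$$H^e_{\lambda,M}(x,p)=(\varrho_{\lambda,M}*E_\lambda H)(x,p+\lambda e)-\tfrac\lambda2|e|^2\qquad(e\in\mathbb R^n).$$

The order of the operations matters. Mollifying $H$ itself would average over different velocities and would lead only to (1.3).

**Lemma 3.3.** *Suppose* (1.12) *holds near $z$, and $H$ or $G$ is differentiable in $p$ at $z$. If $z^\nu\to z$, $\lambda^\nu\searrow0$ and $|e^\nu|\le\Lambda$, then*

$$\limsup_{\nu\to\infty}\ \operatorname{dist}\big(\{G_{\lambda^\nu,M},H^{e^\nu}_{\lambda^\nu,M}\}(z^\nu),\,I\big)\le C/M.$$

*Proof.* From any subsequence extract another along which $e^\nu\to e$ and the blow-ups converge. By scaling, the brackets in question tend to $\{\varrho*G_0,\varrho*F\}(0)$, where $\varrho=\varrho_{1,M}$ and $F(x,p)=E_1H_0(x,p+e)$.

The mappings $\partial_pH$ and $\partial_pG$ are upper semicontinuous, and one of them is single-valued at $z$. One of $H_0,G_0$ therefore has the form

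$$\langle v,p\rangle+W(x),\qquad v\text{ constant},\quad W\text{ Lipschitz}. \tag{3.5}$$

We claim that $\{G_0,F\}\in I$ a.e. If $H_0$ has the form (3.5), then $F-H_0$ is constant and the claim is (3.2). If $G_0$ has that form, fix a bounded Borel representative of $\nabla W$ and let

$$\Phi_s(x,p)=\Big(x+sv,\ p-\int_0^s\nabla W(x+rv)\,dr\Big).$$

These maps preserve Lebesgue measure. By Fubini's theorem and the chain rule, every Lipschitz $f$ satisfies

$$f-f\circ\Phi_s=\int_0^s\{G_0,f\}\circ\Phi_r\,dr\quad\text{a.e.} \tag{3.6}$$

Thus $H_0-H_0\circ\Phi_s\in sI$ for almost every $x$ and, by continuity, for all $p$. For fixed $x$, the map $\Phi_s$ acts on $p$ by a translation. The operation $E_1$ preserves order and commutes with translations and with the addition of constants. Hence $F-F\circ\Phi_s\in sI$ a.e. as well.

Apply (3.6) to $F$ and divide by $s$. Since $\Phi_r$ preserves measure and tends uniformly to the identity, the right side tends to $\{G_0,F\}$ in $L^1_{\rm loc}$ as $s\searrow0$. This proves the claim.

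It remains to compare $\{\varrho*g,\varrho*f\}(0)$ with $(\varrho*\{g,f\})(0)$ when $g$ has the form (3.5) and $f$ is Lipschitz. The terms containing $v$ agree. The other terms differ by

$$\int\varrho_{1/M^2}(x)\,\langle\nabla W(x),m(x)-\bar m\rangle\,dx,\qquad m(x)=-\int f(x,p)\nabla\varrho_{1/M}(p)\,dp,$$

where $\bar m=\int\varrho_{1/M^2}\,m$. The function $m$ is $CM$-Lipschitz, and the integral extends over $|x|\le M^{-2}$. The difference is therefore at most $C/M$. □

**Theorem 3.4.** *Let $H$ and $G$ be admissible and satisfy* (1.12) *together with* (i) *or* (ii) *of Theorem* 1.2. *Then every optimal arc $\bar x$ of* (1.1) *has a sharp costate along which $\frac d{dt}G\in I$ a.e.*

*Proof.* Truncate $H$ and $G$ at a level $R>R_0$, with $R_0$ from Proposition 2.1. The arc $\bar x$ remains optimal, and nothing changes in the region $|p|<R$. Denote the functional (1.1) by $J$, and put

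$$\bar v=\dot{\bar x},\qquad D(x)=|x(0)-\bar x(0)|^2+\tfrac12\int_0^T|\dot x-\bar v|^2dt.$$

For $0<\lambda\le1$ let $K(t,\cdot,\cdot)=H^{\bar v(t)}_{\lambda,M}$. Let $J_{\lambda,M}$ be the functional with Lagrangian $K^*$ and endpoint costs $\varphi+\lambda|\cdot-\bar x(0)|^2$ and $\psi$.

Mollification changes $E_\lambda H$, and hence its conjugate, by at most $2\Lambda\lambda/M$. So $J_{\lambda,M}$ differs from $J+\lambda D$ by at most $2\Lambda T\lambda/M$. By (F1) it has a minimizer $x=x_{\lambda,M}$, and comparison with $\bar x$ shows that

$$J(x)\le J(\bar x)+4\Lambda T\lambda/M,\qquad D(x)\le4\Lambda T/M. \tag{3.7}$$

By (F2), this minimizer lifts to a solution $z_{\lambda,M}=(x,p)$ of Hamilton's equations for $K$, with

$$p(0)\in\partial\varphi(x(0))+2\lambda(x(0)-\bar x(0)),\qquad -p(T)\in\partial\psi(x(T)). \tag{3.8}$$

These solutions are uniformly bounded and equi-Lipschitz.

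We next describe their velocities. Let $(w,v)$ be the gradient of $E_\lambda H$ at a point $(x',u)$, and put $q=u-\lambda v$. The inequality

$$E_\lambda H(\cdot,\cdot+\lambda v)\le H+\tfrac\lambda2|v|^2$$

is an equality at $(x',q)$. Hence $(w,v)\in\partial H(x',q)$, as in [2, Prop. 2.5].

Moreover, $\nabla_pE_\lambda H$ varies by at most $C/M$ over any translate of the support of $\varrho_{\lambda,M}$. In $p$ this follows from its Lipschitz constant $\lambda^{-1}$. For the dependence on $x$, consider $d=E_\lambda H(x',\cdot)-E_\lambda H(x'',\cdot)$. It satisfies $|d|\le2\Lambda\lambda/M^2$ and has a $2\lambda^{-1}$-Lipschitz gradient. Taylor's formula with step $\lambda/M$ then gives $|\nabla d|\le C/M$. We have shown, for almost every $t$:

$$\begin{gathered}(-\dot p(t),\dot x(t))\text{ is an average of vectors }(w,v)\in\partial H(z')\\ \text{with }|z'-z_{\lambda,M}(t)|\le C\lambda\text{ and }|v-\dot x(t)|\le C/M.\end{gathered} \tag{3.9}$$

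Fix $M$ and let $\lambda\searrow0$ along a sequence for which $z_{\lambda,M}$ converges uniformly to some $z_M=(x_M,p_M)$. By (3.7) and (F1), $x_M$ is optimal. By (3.8), (3.9) and (F5), $p_M$ is a costate for it. Hence $|p_M|\le R_0$, and $z_M$ solves (1.3) for the original $H$.

The functions $G_{\lambda,M}\circ z_{\lambda,M}$ are equi-Lipschitz and converge uniformly to $G\circ z_M$. Their derivatives are $\{G_{\lambda,M},H^{\bar v(t)}_{\lambda,M}\}(z_{\lambda,M}(t))$. Lemma 3.3 and (F5) give

$$\operatorname{dist}\Big(\frac d{dt}G(z_M(t)),\,I\Big)\le C/M \tag{3.10}$$

for almost every $t$ such that $H$ or $G$ is differentiable in $p$ at $z_M(t)$. Under (i), Lemma 3.1 covers almost all other times. Under (ii), Lemma 3.2 does. Thus (3.10) holds almost everywhere.

Now choose $\lambda(M)\le1/M$ so that $z_{\lambda(M),M}$ is uniformly within $1/M$ of $z_M$, and let $M\to\infty$. By (3.7), along a subsequence these arcs converge uniformly to an arc $(\bar x,\bar p)$, and $\dot x_{\lambda(M),M}\to\bar v$ a.e. The limit satisfies (1.4) and $|\bar p|\le R_0$. By (3.10) it has $\frac d{dt}G\in I$ a.e.

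Since $\partial H$ is bounded and has closed graph, for almost every $t$ all the vectors $w$ in (3.9) eventually lie in any prescribed neighborhood of the compact set

$$\{w\mid(w,\bar v(t))\in\partial H(\bar x(t),\bar p(t))\}.$$

By (F5), $-\dot{\bar p}(t)$ belongs to its convex hull. This is (1.5), and (1.6) follows from [2, Thm. 1.1]. □

## 4. The main arguments.

We return to arbitrary admissible $H$ and $G$. Let $\alpha\le\beta$ be the endpoints of $I$. Any assertion involving an infinite endpoint is to be omitted.

**Lemma 4.1.** *Assume property* (a) *of Theorem* 1.1. *Let $\varphi,\chi$ be Lipschitz with $\chi\le S^H_h\varphi$, and suppose some arc from $a$ to $b$ satisfies $\chi(b)=\varphi(a)+\int_0^hL\,dt$. If $\varphi$ is $C^1$ near $a$ and $\chi$ is $C^1$ near $b$, then*

$$G(b,\nabla\chi(b))-G(a,\nabla\varphi(a))\in hI.$$

*Proof.* Write the difference as $\gamma_b-\gamma_a$, and let $A$ be the action of the arc. By monotonicity and (a),

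$$S^G_s\chi(b)\le S^G_sS^H_h\varphi(b)\le S^H_hS^G_s\varphi(b)-\alpha hs\le S^G_s\varphi(a)+A-\alpha hs.$$

Proposition 2.2(b) turns this into $\gamma_b-\gamma_a\ge\alpha h$.

For the other bound put $\varphi_s=\check S^G_s\varphi$. By (2.2) we have $\varphi\le S^G_s\varphi_s$, and so

$$\chi\le S^H_hS^G_s\varphi_s\le S^G_sS^H_h\varphi_s+\beta hs.$$

Applying (2.2) again, we get

$$\check S^G_s\chi(b)\le S^H_h\varphi_s(b)+\beta hs\le\check S^G_s\varphi(a)+A+\beta hs.$$

Proposition 2.2(b) now gives $\gamma_b-\gamma_a\le\beta h$. □

**Lemma 4.2.** *Assume property* (a) *of Theorem* 1.1. *Let $u$ be Lipschitz and $q\in\partial(S^H_hu)(b)$. Then* (1.3) *has a solution $z=(x,p)$ on $[0,h]$ such that $x(\cdot)$ attains $S^H_hu(b)$ and*

$$p(0)\in\partial u(x(0)),\qquad p(h)=q,\qquad G(z(h))-G(z(0))\in hI.$$

*Proof.* Let $r$ be a Lipschitz constant for $u$. For $k>r$ put

$$u_k(x)=\min_y\{u(y)+k\,\omega(x-y)\}.$$

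Every minimizer has $|x-y|\le r/k<1$. The functions $u_k$ are $r$-Lipschitz and tend uniformly to $u$, so $S^H_hu_k\to S^H_hu$ uniformly. Along a subsequence there are consequently proximal subgradients $q_k\to q$ of $S^H_hu_k$ at points $b_k\to b$.

Let $x_k(\cdot)$ attain $S^H_hu_k(b_k)$. Put $a_k=x_k(0)$, and let $y_k$ attain $u_k(a_k)$. Define

$$\varphi=u(y_k)+k\,\omega(\cdot-y_k),\qquad \chi=S^H_hu_k(b_k)+\langle q_k,\cdot-b_k\rangle-\rho\,\omega(\cdot-b_k).$$

For large $\rho$, (2.1) gives $\chi\le S^H_hu_k\le S^H_h\varphi$, and the arc $x_k$ meets the hypothesis of Lemma 4.1. The vector $\nabla\varphi(a_k)=2k(a_k-y_k)$ is a proximal subgradient of $u$ at $y_k$, so its norm is at most $r$.

The arc $x_k$ is optimal for the endpoint costs $\varphi$ and $-\chi$. It thus has a costate $p_k$ running from $\nabla\varphi(a_k)$ to $q_k$. By Lemma 4.1, the increment of $G$ along $(x_k,p_k)$ lies in $hI$.

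Proposition 2.1(b), applied to $u_k$, bounds $p_k$ independently of $k$. The arcs $(x_k,p_k)$ are therefore equi-Lipschitz. Any uniform limit has the required properties, by (F1) and (F5). □

*Proof of Theorem 1.1.* Interchanging $H$ and $G$ in (a) replaces $I$ by $-I$. It suffices, then, to prove that (a) and (b) are equivalent.

Assume (a), and let $\bar x$ be optimal in (1.1). Put $h=T/N$, $t_i=ih$ and $\bar x_i=\bar x(t_i)$. Define

$$u_0=\varphi,\qquad u_{i+1}=S^H_h\big(u_i+\omega(\cdot-\bar x_i)\big).$$

By induction, $u_i\ge S^H_{t_i}\varphi$, with equality at $\bar x_i$. In the infimum defining $u_{i+1}(\bar x_{i+1})$, an arc starting at $a$ thus costs at least $u_{i+1}(\bar x_{i+1})+\omega(a-\bar x_i)$. Every minimizing arc must therefore start at $\bar x_i$.

The function $u_N+\psi$ has a minimum at $\bar x_N$. The sum rule provides $p_N\in\partial u_N(\bar x_N)$ with $-p_N\in\partial\psi(\bar x_N)$. Adding $\omega(\cdot-\bar x_i)$ does not alter subgradients at $\bar x_i$, so Lemma 4.2 can be applied successively for $i=N-1,\dots,0$.

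Concatenation produces a solution $z^N=(x^N,p^N)$ of (1.3) and (1.4) with

$$x^N(t_i)=\bar x_i,\qquad G(z^N(t_{i+1}))-G(z^N(t_i))\in hI.$$

The arc $x^N$ has the same action as $\bar x$, so Proposition 2.1(b) bounds $p^N$ independently of $N$. A subsequence of $z^N$ converges uniformly to an arc $z=(\bar x,p)$, and $p$ is a costate by (F5). In the limit, $G(z(t'))-G(z(t))\in(t'-t)I$ whenever $t<t'$. This is (b).

Conversely, assume (b). Fix $t>0$ and a Lipschitz $\varphi$, and set

$$V(s,\cdot)=S^G_s\varphi,\qquad W(s,\cdot)=S^H_tV(s,\cdot).$$

For bounded $s$, Proposition 2.1 makes these functions uniformly Lipschitz in $x$ and bounds the speed of the minimizing arcs. Hence $W$, like $V$, is locally Lipschitz in $(s,x)$. We claim that

$$\sigma+G(b,q)\in tI \tag{4.1}$$

for every proximal subgradient $(\sigma,q)$ of $W$ at a point $(\bar s,b)$ with $\bar s>0$.

As in (2.1), for small $\delta\in(0,\bar s)$ and large $\rho$ we have

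$$W(s,x)-\theta(s)+\psi(x)\ge W(\bar s,b)+(s-\bar s)^2\quad\text{for }|s-\bar s|\le\delta\text{ and all }x, \tag{4.2}$$

where

$$\theta(s)=\sigma(s-\bar s)-\rho(s-\bar s)^2,\qquad \psi(x)=-\langle q,x-b\rangle+\rho\,\omega(x-b).$$

Introduce the Lipschitz function

$$\varphi_1(x)=\min_{|s-\bar s|\le\delta}\{V(s,x)-\theta(s)\}.$$

Let $\bar x(\cdot)$ attain $W(\bar s,b)$, and put $a=\bar x(0)$. By (4.2), this arc is optimal on $[0,t]$ for the endpoint costs $\varphi_1$ and $\psi$, and the minimum defining $\varphi_1(a)$ is attained only at $\bar s$. Property (b) supplies a costate with

$$p(0)\in\partial\varphi_1(a),\qquad p(t)=q,\qquad G(b,q)-G(a,p(0))\in tI.$$

Write $p(0)$ as a limit of proximal subgradients $p^\nu$ of $\varphi_1$ at points $a^\nu\to a$. The corresponding minimizers $s^\nu$ tend to $\bar s$. For large $\nu$, the pair $(\theta'(s^\nu),p^\nu)$ is a proximal subgradient of $V$ at $(s^\nu,a^\nu)$. Proposition 2.2(a) gives $\sigma+G(a,p(0))=0$ in the limit, which proves (4.1).

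By closure, (4.1) holds for all limiting subgradients of $W$. Hence $W-\alpha ts$ is a viscosity supersolution of $u_s+G(x,\nabla_xu)=0$, and $W-\beta ts$ is a subsolution almost everywhere. Both have initial value $S^H_t\varphi$. Comparison with $S^G_sS^H_t\varphi$ through (F4) yields (a). □

*Proof of Theorem 1.2.* The converse assertions are contained in Theorem 3.4 and Lemmas 3.1 and 3.2. It remains to derive (1.12) from (a).

Let $z_0=(x_0,p_0)$ be a point where both Hamiltonians are differentiable, and let $H_1,G_1$ be their affine approximations there. Take $\varphi=\langle p_0,\cdot\rangle$ and pass to truncations.

Apply (F3) to the Hamiltonians translated by $p_0$ in the momentum. It shows that, for $s,t\le h$, the functions $S^G_s\varphi$ and $S^H_tS^G_h\varphi$ have their gradients within $2\Lambda h$ of $p_0$. On any ball of radius $O(h)$ about $z_0$, the differences $H-H_1$ and $G-G_1$ are $o(h)$. Two applications of (F4) therefore give

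$$S^H_hS^G_h\varphi(x_0)=S^{H_1}_hS^{G_1}_h\varphi(x_0)+o(h^2),$$

and likewise for the opposite order.

The affine pair is admissible and has property (b) for the one-point interval consisting of $\{G,H\}(z_0)$. By Theorem 1.1 its commutator equals $h^2\{G,H\}(z_0)$. Dividing by $h^2$ and using (a), we obtain $\{G,H\}(z_0)\in I$. □

*Proof of Theorem 1.3.* Let $n=2$ and take

$$H=p_1+|p_2|-|x_2|,\qquad G=|p_2+x_2|-|x_2|-x_1.$$

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the signs of $x_2$, $p_2$ and $p_2+x_2$. Almost everywhere,

$$\{G,H\}=-1+\epsilon_3(\epsilon_1+\epsilon_2)-\epsilon_1\epsilon_2.$$

This vanishes if $\epsilon_1=-\epsilon_2$. It also vanishes if $\epsilon_1=\epsilon_2$, since all three signs then agree.

The Lagrangians are

$$L=|x_2|\ \text{ for }v_1=1,\ |v_2|\le1,\qquad L_G=x_1+|x_2|-x_2v_2\ \text{ for }v_1=0,\ |v_2|\le1,$$

with the value $\infty$ otherwise. The function $sx_1$ solves the Hamilton-Jacobi equation for $G$, so it equals $S^G_s0$. The function $S^H_t0$ is nonnegative and vanishes at the origin, while $L_G\ge x_1$. It follows that

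$$(S^H_tS^G_s0)(0)=-st,\qquad (S^G_sS^H_t0)(0)=0.$$

The arc $\bar x(t)=(t,0)$ is optimal for $H$ with $\varphi=\psi=0$. Any costate has $p_1\equiv0$, and the relation $\dot{\bar x}\in\partial_pH$ forces $p_2\equiv0$. This unique costate is sharp, by Theorem 3.4 applied to the pair $(H,0)$. Along it, $G=-t$.

For a superlinear pair, put

$$m=\min\{|x_2|,1\},\qquad k=|p_2|-m,\qquad \vartheta=\operatorname{sgn}(x_2p_2)\,\big(|x_2|-\max\{-k,0\}\big).$$

When $|x_2|\le1$ we have $\vartheta=\operatorname{sgn}(x_2p_2)\min\{|x_2|,|p_2|\}$. So on the open set $\{k>-1\}$ the function $\vartheta$ is continuous and piecewise affine, and $\{\vartheta,k\}=1$ a.e. there. Choose a smooth $\zeta$ with support in $(-\frac12,\frac12)$ and $\zeta(0)=1$. For a constant $c$ define

$$H=(|p_1+2|+k+1)^2,\qquad G=G_1+cG_2,$$

$$G_1=\zeta(p_1)\,\zeta(k)\sin(\vartheta-x_1),\qquad G_2=p_1^2+(k+1)^2+\max\{k,0\}.$$

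The functions $p_1$ and $k$ have zero bracket with $H$ almost everywhere. So does $\vartheta-x_1$ near the support of $G_1$, where $H=(p_1+k+3)^2$. Thus $\{G,H\}=0$ a.e. The Lipschitz requirements, (1.10), (1.11) and the convexity of $H$ in $p$ are evident for $c>0$.

To see that $G$ is convex in $p$ for large $c$, fix $x$ and cut the $p$-plane along the lines $p_2=0$ and $|p_2|=m$.

- Off these lines, $G_2$ has twice the identity as its Hessian, while the Hessian of $G_1$ is bounded independently of $x$.
- Across $|p_2|=m>0$, the derivative of $G_2$ in $p_2$ jumps up by $1$, while that of $G_1$ has a uniformly bounded jump.
- Across $p_2=0$, the derivative of $G_2$ jumps up by at least $4(1-m)$. This is at least $2$ unless $m>\frac12$, and in that case $G_1$ vanishes near the line.

One large value of $c$ therefore serves for all $x$.

Since $H(x,0)\le9$, we have $L\ge-9$. Equality holds along $\bar x(t)=(6t,0)$, because $(6,0)\in\partial_pH(\bar x(t),0)$. This arc is thus optimal for $\varphi=\psi=0$. As before, its only costate is $p\equiv0$, which is sharp. Along it $G=c-\sin6t$, so by Theorem 1.1 the value operators do not commute.

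For $n>2$, keep the first pair as it is, and add $p_3^2+\dots+p_n^2$ to both members of the second pair. □

The mechanism is visible in the first example. The map

$$(x_2,p_2)\mapsto\big(|p_2+x_2|-|x_2|,\ |p_2|-|x_2|\big)$$

has Jacobian $1$ almost everywhere, yet it is two-to-one and branches at the origin. The pointwise bracket does not detect the branch point, and the optimal arc stays on it.
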